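# The condition number of homomorphic sensing: global stability for arbitrary sets of matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Homomorphic sensing asks for a vector $x$ given $TAx$, where $A$ is known and $T$ is an unknown member of a finite set $\mathcal T$ of matrices. Its general theory guarantees uniqueness, but treats noise only locally and with unquantified constants. We estimate from both sides the worst-case noise amplification of the best decoder, for a Gaussian $A$ and an arbitrary $\mathcal T$. Up to a factor polynomial in the dimensions and in $|\mathcal T|$, it is given by an explicit formula in the pencils spanned by pairs from $\mathcal T$. This holds at the exact threshold of uniqueness, with no assumption on the matrices. A surplus of $s$ dimensions reduces the cost of the set to $|\mathcal T|^{O(1/s)}$, and this exponent is optimal in order. With linear surplus we obtain constant-factor bounds, including for sparse signals. The main tool is an anti-concentration inequality for a class of polynomials of degree $2n$, with an exponent independent of $n$.

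## 1. Introduction

A unique solution is of little use if a tiny error in the data can move it far away. For linear regression with design $A\in\mathbb R^{m\times n}$, a single number settles both matters. The solution is unique when the smallest singular value of $A$ is positive, and noise is amplified by the reciprocal of that value.

We look for the corresponding number in *homomorphic sensing* (Tsakiris & Peng, 2019). Here a finite set $\mathcal T\subset\mathbb R^{r\times m}$ is given, and $x^*$ is to be recovered from
$$y=T^*Ax^*+\epsilon,\qquad T^*\in\mathcal T,\quad x^*\in\mathbb R^n,\tag{1}$$
with $T^*$ and the noise $\epsilon$ unknown. Noiseless uniqueness for all $x^*$ is denoted $\operatorname{hsp}(\mathcal T,A)$.

Our starting point is (Anonymous, 2020), which asks when (1) is well-posed in the sense of Hadamard. It proves $\operatorname{hsp}(\mathcal T,A)$ for a generic $A$ under two conditions. The *rank constraint* requires $\operatorname{rank}T\ge2n$ for all $T\in\mathcal T$. The *quasi-variety constraint* requires, for all $T_1,T_2\in\mathcal T$, that the $w\in\mathbb C^m$ for which $T_1w,T_2w$ are dependent but unequal form a set of dimension at most $m-n$. Such conditions show that certain determinants are nonzero. Stability depends on how large those determinants are.

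### 1.1. Examples and earlier work

In *unlabeled sensing*, $\mathcal T$ is the set $\mathcal S_{r,m}$ of matrices that select $r$ of $m$ coordinates in some order. A generic design gives uniqueness when $r\ge2n$, and the error vanishes with the noise (Unnikrishnan et al., 2018). Rates are known for recovering a permutation when the signal is fixed and the noise is Gaussian (Pananjady et al., 2018; Lufkin et al., 2024). For *ordered* unlabeled sensing, Haghighatshoar & Caire (2018) prove a uniform bound. It requires the fraction of missing entries to be small, and its error has a floor proportional to $\|x^*\|$.

In *real phase retrieval*, $\mathcal T$ is the set $\mathcal B_m$ of sign matrices. Its stability is well studied (Balan & Wang, 2015; Voroninski & Xu, 2016), and random designs are exponentially ill-conditioned at the uniqueness threshold (Wen et al., 2026).

For arbitrary $\mathcal T$, uniqueness is treated in (Tsakiris, 2023; Peng & Tsakiris, 2021). The only general noise result we know is Theorem 3 of the latter. It applies when the noise is below a threshold depending on $x^*$, and it estimates neither that threshold nor the resulting amplification.

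### 1.2. Contributions of this paper

- We define a deterministic *margin* $\Delta_n(\mathcal T)$ and show that it controls the optimal noise amplification from above and below (Theorem 1).
- We show that quantitative forms of the two constraints give an inverse polynomial margin, without any extra measurements (Proposition 2).
- We prove the anti-concentration inequality that makes this possible (Theorem 2).
- We give constant-factor bounds under oversampling, also for sparse signals (Theorem 3), and apply the theory to the examples above (§3).

The problem amounts to estimating singular values of $[T_1A\ \ T_2A]$, in which the same random matrix occurs twice. Results for independent entries (Rudelson & Vershynin, 2009) do not apply. Nie (2022) and Cook et al. (2022) give lower bounds for certain dependent ensembles under structural hypotheses.

Several ideas are borrowed. The margin is a ratio of *capacities*, and we use the scaling and real-rootedness methods of Kempf & Ness (1979) and Gurvits (2004; 2008). An asymptotic relation between capacities and invariant projections appears in (Franks & Walter, 2020). Reducing an inverse determinant to an integral over Gram matrices is a standard device (Fyodorov, 2002).

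## 2. Theory

We assume $n\ge2$. The letters $C,c$ denote positive absolute constants that may change from line to line. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros. We write $e_j(G)$ for the $j$th elementary symmetric function of the eigenvalues of $G$. Then $v_j(X):=e_j(XX^\top)$ is the sum of the squared $j\times j$ minors of $X$. The longer proofs are in the supplementary.

### 2.1. Noisy homomorphic sensing

#### 2.1.1. Which noise?

We allow every $\epsilon$, of any size and chosen with knowledge of $A$.

**Definition 1.** *The stability constant of a pair is*
$$\alpha(T_1,T_2;A)=\inf_{x_1\ne x_2}\frac{\|T_1Ax_1-T_2Ax_2\|}{\|x_1-x_2\|}.$$
*Its minimum over $T_1,T_2\in\mathcal T$, equal or not, is $\alpha(\mathcal T,A)$.*

For a pair we always put $U=T_2$ and $V=T_1-T_2$. With $d=x_1-x_2$,
$$T_1Ax_1-T_2Ax_2=UAd+VAx_1.\tag{2}$$
Thus $\alpha(T_1,T_2;A)$ is the least distance from $UAd$ to the column space of $VA$, over unit vectors $d$. It is positive exactly when $\operatorname{rank}[UA\ \ VA]=n+\operatorname{rank}(VA)$. In particular, $\alpha(\mathcal T,A)>0$ is equivalent to $\operatorname{hsp}(\mathcal T,A)$.

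**Proposition 1.** *Let $\alpha=\alpha(\mathcal T,A)>0$. Every minimizer $(\hat T,\hat x)$ of $\|y-TAx\|$ satisfies $\|\hat x-x^*\|\le2\|\epsilon\|/\alpha$. No decoder satisfies such a bound for all $x^*,T^*,\epsilon$ with a constant below $1/\alpha$.*

*Proof.* Minimality gives $\|\hat TA\hat x-T^*Ax^*\|\le2\|\epsilon\|$. Conversely, let $y$ be the midpoint of $T_1Ax_1$ and $T_2Ax_2$. It arises from either signal with noise of norm $\frac12\|T_1Ax_1-T_2Ax_2\|$, and any output is at distance at least $\frac12\|x_1-x_2\|$ from one of them. $\square$

#### 2.1.2. Which design matrices?

A Zariski open set contains matrices arbitrarily close to singular ones, so genericity cannot bound $\alpha$ from below. From now on $A$ has independent standard Gaussian entries. Correlations between its rows can be absorbed into $\mathcal T$.

#### 2.1.3. Which matrix set?

We allow every finite set. Consider the complex line through a pair,
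$$T_z=zT_1+(1-z)T_2=U+zV,\qquad z=\mu+i\beta,$$
and its real form $H_z=[\operatorname{Re}T_z\ \ \operatorname{Im}T_z]=[U+\mu V\ \ \beta V]$. Set
$$\kappa=\inf_{\mu\in\mathbb R,\ \beta>0}\frac{v_{2n}(H_z)}{\beta^{2n}},\qquad \kappa'=\inf_{\mu\in\mathbb R,\ \beta>0}\frac{v_{2n-1}(H_z)}{\beta^{2n}}.\tag{3}$$

**Definition 2 (margin).** *Let $P$ be the orthogonal projection onto the orthogonal complement of the column space of $V$. Put*
$$\Delta_n(T_1,T_2)^2=\begin{cases}n\,\kappa/\kappa',&\operatorname{rank}V\ge n,\\ n\,v_n(PU)/v_{n-1}(PU),&\operatorname{rank}V<n,\end{cases}$$
*with value $0$ if the numerator vanishes. The minimum over pairs is $\Delta_n(\mathcal T)$.*

A positive numerator forces a positive denominator (see §B). For $\mathcal T=\{I_m\}$ with $m\ge n$ we get $\Delta_n^2=m-n+1$. Each infimum in (3) involves only two real variables, whatever the size of the matrices.

The next result connects the margin with the two constraints of §1.

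**Proposition 2.** *Suppose that $\|T_2\|\le1$ and that, for some $a>0$,*
$$\sigma_{2n}(T_2)\ge a,\qquad \sigma_n(T_\mu)\ge a\quad\text{for all }\mu\in\mathbb R.\tag{4}$$
*Then $\Delta_n(T_1,T_2)\ge ca^2/m^3$.*

After rescaling, the rank and quasi-variety constraints imply (4) for some $a>0$. Indeed, either $\ker T_\mu\subset\ker T_2$, or a dense subset of $\ker T_\mu$ lies in the quasi-variety. In both cases $\sigma_n(T_\mu)>0$. If $\operatorname{rank}V\ge n$, this singular value diverges as $|\mu|\to\infty$. Otherwise it is always at least $\sigma_{2n}(T_2)$, by Weyl's inequality.

The second condition in (4) is necessary for stability, since taking $x_1=\mu d$ in (2) gives $\alpha\le\|A\|\sigma_n(T_\mu)$. However, the singular values in (4) do not give the right order of $\alpha$.

**Example 1.** With $n\times n$ blocks and $0<a<1$, let
$$T_1=\begin{bmatrix}aI&0&0\\0&0&0\end{bmatrix},\qquad T_2=\begin{bmatrix}0&I&0\\0&0&aI\end{bmatrix}.$$
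Then (4) holds with $a/2$. If $A$ has blocks $A_1,A_2,A_3$, the choice $x_2=aA_2^{-1}A_1x_1$ shows that $\alpha=O(a^2)$ as $a\to0$.

#### 2.1.4. Recovery guarantees

**Theorem 1.** *Let $\mathcal T\subset\mathbb R^{r\times m}$ be finite, let $s\ge0$ be an integer, and let $0<\eta<1$. With probability at least $1-\eta$,*
$$r^{-C}\Big(\frac{\eta}{|\mathcal T|}\Big)^{C/(s+1)}\Delta_{n+s}(\mathcal T)\ \le\ \alpha(\mathcal T,A)\ \le\ \Big(\frac n\eta\Big)^{C}\Delta_n(\mathcal T).$$

For $s=0$ the same margin appears on both sides. The factors involve neither $m$ nor the entries of the matrices. Since ranks are constant on a Zariski open set, generic uniqueness holds exactly when $\Delta_n(\mathcal T)>0$. Together with Proposition 2, this contains Theorem 1 of (Anonymous, 2020).

**Remark 1.** The exponent of $|\mathcal T|$ is optimal up to the constant. Let $r=2(n+s)$, and let $\mathcal T$ consist of $K\ge2$ selections of disjoint blocks of coordinates. Then $\Delta_{n+s}(\mathcal T)$ is positive and independent of $K$. For $T_1\neq T_2$, the distance from the first column of $[UA\ \ VA]$ to the span of the others is distributed as $\chi_{2s+1}/\sqrt2$, and it bounds $\alpha$ from above. Using $\lfloor K/2\rfloor$ independent pairs gives $\alpha\le C\sqrt{s+1}\,K^{-1/(2s+1)}$ with probability at least $1/2$.

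The difficult case of Theorem 1 is $s=0$. The maximal minors of $[UA\ \ VA]$ have degree $2n$, so the inequality of Carbery & Wright (2001) locates them only within a factor exponential in $n$. Their behavior under column operations gives much more.

**Theorem 2.** *Let $f$ be a nonzero polynomial map from $\mathbb R^{m\times n}$ to a Euclidean space, with $f(Ag)=\det(g)^2f(A)$ for all $g\in\mathrm{GL}_n(\mathbb R)$. Then for all $t>0$,*
$$\mathbb P\big(\|f(A)\|^2\le t\,\mathbb E\|f(A)\|^2\big)\le n^Ct^{1/10}.$$

For recovery up to sign, define $\alpha^\pm$ by using $\min_\pm\|x_1\pm x_2\|$ as the denominator in Definition 1.

**Corollary 1.** *Theorem 1 holds for $\alpha^\pm$ if the margins $\Delta_j(T_1,T_2)$ of each pair are replaced by $\max_\pm\Delta_j(T_1,\pm T_2)$.*

*Proof.* Theorem 1 is proved pair by pair, so it suffices to show that $b\le\alpha^\pm(T_1,T_2;A)\le4b$, where $b=\max_\pm\alpha(T_1,\pm T_2;A)$. The first inequality is immediate. For the second, take two vectors $(x_1,x_2)$ with $\|T_1Ax_1-T_2Ax_2\|\le b$, one with $\|x_1-x_2\|=1$ and the other with $\|x_1+x_2\|=1$. One of them, or else their sum, has both $\|x_1\pm x_2\|\ge1/2$. $\square$

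### 2.2. Sparse homomorphic sensing

Let $\alpha_k$ be defined like $\alpha$, with $x_1,x_2$ restricted to be $k$-sparse. Proposition 1 carries over to sparse decoders. Under oversampling the margin can be replaced by the distance from the line $T_z$ to the matrices of rank less than $j$:
$$\tau_j(\mathcal T)^2=\min_{T_1,T_2\in\mathcal T}\ \inf_{z\in\mathbb C}\ \sum_{i\ge j}\sigma_i(T_z)^2 .$$

**Theorem 3.** *Let $1\le k\le n$ and $h=k\log(en/k)+\log|\mathcal T|$.*

*(i) For every integer $N\ge12k$, with probability at least $1-e^{-N}$,*
$$\alpha_k(\mathcal T,A)\ge e^{-C(1+h/N)}\,\tau_{2N}(\mathcal T).$$

*(ii) If $k\ge4$, then $\mathbb E\,\alpha_k(\mathcal T,A)^2\le\tau_{\lfloor k/4\rfloor}(\mathcal T)^2$.*

For instance, if $k=n\ge4$ and $\log|\mathcal T|\le n$, then $c\,\tau_{24n}\le\alpha\le C\tau_{\lfloor n/4\rfloor}$ with probability at least $0.99$. For sparse signals, part (i) needs a constant factor more rank than the $2k$ that suffices for uniqueness. We do not determine the condition number at that exact sparse threshold.

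## 3. Applications

**Corollary 2.** *Let $\mathcal T$ be any nonempty subset of $\mathcal S_{r,m}$.*

*(i) If $r\ge2n$, then with probability at least $1-\eta$,*
$$\alpha(\mathcal T,A)\ge r^{-C}(\eta/|\mathcal T|)^{C/(r-2n+1)}.$$

*(ii) If $r\ge144k$, then with probability at least $1-2e^{-cr}$,*
$$e^{-C(1+h/r)}\sqrt r\le\alpha_k(\mathcal T,A)\le2\sqrt r.$$

*Both statements hold for recovery up to sign when $\mathcal T\subset\mathcal S_{r,m}\mathcal B_m$.*

*Proof.* Fix a pair. For each row, draw an edge from the coordinate selected by $T_1$ to the one selected by $T_2$. The graph is a disjoint union of loops, paths and longer cycles. Call a loop *good* if its two signs agree. After possibly negating $T_2$ in the signed case, at least half of the loops are good. The row of $T_z$ belonging to a good loop or to a non-loop has squared norm at least $1/2$.

Discard the other loops and one edge from each longer cycle. At least $r/2$ edges remain. For real $z$, the rows along a path have a tridiagonal Gram matrix with constant diagonal $q\ge1/2$ and off-diagonal entries of modulus at most $q/2$. Its eigenvalues are at least $q(1-\cos\frac{\pi}{r+1})\ge(r+1)^{-2}$. So (4) holds in dimension $\lfloor r/2\rfloor$ with $a=1/(r+1)$. At most $2r$ columns are nonzero, and Proposition 2 gives $\Delta_{\lfloor r/2\rfloor}\ge r^{-C}$. Theorem 1 and Corollary 1 now yield (i).

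There are also at least $r/3$ vertex-disjoint edges among the good loops and non-loops. Their rows are orthogonal for every complex $z$, so $\tau_j^2\ge r/12$ for $j\le r/6$. Apply Theorem 3(i) with $N=\lfloor r/12\rfloor$. Its proof is pairwise and therefore permits the sign choices above. Finally, $\alpha_k\le\|TAe_1\|$. $\square$

For sets of polynomial size, such as an unknown cyclic shift followed by cropping, noise amplification is therefore polynomial already at $r=2n$. For unlabeled sensing with missing entries and missing signs, $|\mathcal T|\le(2m)^r$. The amplification is then at most $m^{C/\xi}$ once $r\ge(2+\xi)n$, where $0<\xi\le1$.

For ordered unlabeled sensing, $|\mathcal T|\le(em/r)^r$. Hence $r\ge Ck\log(en/k)$ gives
$$\|\hat x-x^*\|\le C(m/r)^C\,\|\epsilon\|/\sqrt r$$
simultaneously for all $k$-sparse signals, all ordered selections and all noise vectors. At any fixed sampling ratio this has the same order as with known labels, and there is no error floor.

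## Supplementary: proofs

### A. Proof of Theorem 2

In this section $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian $L^2$. Write $\partial_{ij}$ for the derivative in $A_{ij}$, and $\partial_{uj}=\sum_iu_i\partial_{ij}$ for $u\in\mathbb R^m$. We use standard facts about Hermite expansions (Janson, 1997):

- If $\phi$ has degree at most $d$ in a group of variables, then $\sum\|\partial\phi\|_2^2\le d\|\phi\|_2^2$, summing over that group.
- If $\phi$ lies in the $\ell$th Hermite chaos, the sum over all variables equals $\ell\|\phi\|_2^2$.
- Differentiation lowers the chaos by one.

**Lemma 1.** *Let $f$ be as in Theorem 2, allowing $n=1$, with $\|f\|_2=1$. Let $a_1$ be the first column of $A$, and $\rho(a_1)=\mathbb E[\|f\|^2\mid a_1]$. Then $\operatorname{Var}\rho\le C/n$.*

*Proof.* The map $f$ is quadratic in each column and invariant under $A\mapsto Ag$ for orthogonal $g$. It therefore has degree at most two along every line $A+t\,ux^\top$. As $x$ is arbitrary, $f$ has degree at most two in each row, in any orthonormal basis of $\mathbb R^m$. By symmetry of the columns,
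$$\|\partial_{u1}f\|_2^2=\frac1n\sum_j\|\partial_{uj}f\|_2^2\le\frac2n\qquad(\|u\|=1).\tag{5}$$

We need a similar bound for second derivatives. In the identity $\partial_{u1}^2\partial_{uj}f=0$, put $u=e_i+te_l$ and take the coefficient of $t$:
$$\partial_{lj}\partial_{i1}^2f=-2\,\partial_{l1}\partial_{ij}\partial_{i1}f.$$
This identity, the degree bounds and the column symmetry pass to each chaos component $f_\ell$. Only even $\ell$ occur. For $\ell\ge4$,
$$\begin{aligned}(\ell-2)\sum_i\|\partial_{i1}^2f_\ell\|_2^2&=4\sum_{i,j,l}\|\partial_{l1}\partial_{ij}\partial_{i1}f_\ell\|_2^2\le4\sum_{i,j}\|\partial_{ij}\partial_{i1}f_\ell\|_2^2\\&\le4\sum_i\|\partial_{i1}f_\ell\|_2^2=\frac{4\ell}n\|f_\ell\|_2^2.\end{aligned}$$
The two inequalities hold because $\partial_{i1}f_\ell$ has degree at most one in column $1$ and in row $i$, respectively. For $\ell=2$ we have directly $\sum_i\|\partial_{i1}^2f_2\|_2^2\le\sum_i\|\partial_{i1}f_2\|_2^2=\frac2n\|f_2\|_2^2$. Summing over $\ell$ gives $\sum_i\|\partial_{i1}^2f\|_2^2\le8/n$ in every orthonormal basis. For any matrix $S$, diagonalizing its symmetric part and applying Cauchy–Schwarz now gives
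$$\Big\|\sum_{i,l}S_{il}\,\partial_{i1}\partial_{l1}f\Big\|_2^2\le\frac8n\|S\|_F^2.\tag{6}$$

Let $G_1$ and $G_2$ be the Gram matrices of the families $(\partial_{i1}f)_i$ and $(\partial_{i1}\partial_{l1}f)_{i,l}$. Both have trace at most $2$. By (5) and (6), both have operator norm at most $8/n$, and hence squared Frobenius norm at most $16/n$. By (6), the matrix $G_0=(\langle\partial_{i1}\partial_{l1}f,f\rangle)_{i,l}$ satisfies $\|G_0\|_F^2\le8/n$.

Since $\rho$ is an even quartic,
$$\operatorname{Var}\rho=\tfrac12\|\mathbb E\nabla^2\rho\|_F^2+\tfrac1{24}\|\nabla^4\rho\|_F^2.$$
Here $\mathbb E\nabla^2\rho=2G_0+2G_1$, and $\nabla^4\rho$ is a sum of six copies of $G_2$ with permuted indices. The claim follows. $\square$

The polynomial $\rho$ is nonnegative and has mean one. The Carbery–Wright inequality gives $\mathbb P(\rho\le t)\le Ct^{1/4}$, so $\mathbb E\rho^{-1/5}\le C$. Hypercontractivity gives $\mathbb E(\rho-1)^4\le C(\operatorname{Var}\rho)^2$, so $\mathbb P(\rho<1/2)\le C/n^2$. We also have
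$$\rho^{-1/10}\le1-\tfrac1{10}(\rho-1)+C(\rho-1)^2+\rho^{-1/10}\mathbf 1_{\rho<1/2}.$$
Taking expectations, with Cauchy–Schwarz on the last term, gives $\mathbb E\rho^{-1/10}\le1+C/n$.

Now let $X_j=\mathbb E[\|f\|^2\mid a_1,\dots,a_j]$, which is almost surely positive. With $a_1,\dots,a_{j-1}$ fixed, $f$ satisfies the hypothesis of Theorem 2 in the remaining $n-j+1$ columns. Hence
$$\mathbb E\big[(X_j/X_{j-1})^{-1/10}\mid a_1,\dots,a_{j-1}\big]\le1+\frac C{n-j+1}.$$
It follows that $\mathbb E(X_n/X_0)^{-1/10}\le\prod_{j\le n}(1+C/j)\le n^C$. Markov's inequality completes the proof. $\square$

### B. Expected determinants

Let $T=[U\ \ V]$ and $M=T(I_2\otimes A)=[UA\ \ VA]$. Let $f(A)$ be the vector of $2n\times2n$ minors of $M$.

Append to $M$ a row $(\gamma^\top,0)$, where $\gamma\in\mathbb R^n$ is an independent standard Gaussian vector. Let $f'$ be the vector of those $2n\times2n$ minors that use this row. The enlarged matrix has the same form as $M$, with $U\oplus1$ and $V\oplus0$ in place of $U$ and $V$, and with $\gamma^\top$ appended to $A$. Both $f$ and $f'$ transform as in Theorem 2.

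Put $Z=\mathbb E\|f\|^2$ and $Z'=\mathbb E\|f'\|^2$. If $M$ has full column rank and $K$ is the upper left $n\times n$ block of $(M^\top M)^{-1}$, then (2) and the matrix determinant lemma give
$$\alpha(T_1,T_2;A)^{-2}=\|K\|,\qquad\|f'\|^2=\|f\|^2\,\gamma^\top K\gamma.\tag{7}$$

For $2\times2$ matrices $X$, define
$$p(X)=e_{2n}\big(T(X\otimes I)T^\top\big),\qquad p'(X)=X_{11}\,e_{2n-1}\big(T(X\otimes I)T^\top\big).$$
Every positive definite $X$ of determinant one equals $gg^\top$ for some $g=\beta^{-1/2}\left[\begin{smallmatrix}1&0\\\mu&\beta\end{smallmatrix}\right]$. Therefore $\kappa$ and $\kappa'$ are the infima of $p(gg^\top)$ and $p'(gg^\top)$ over $g\in\mathrm{SL}_2(\mathbb R)$.

**Lemma 2.** *If $[B_1\ \ B_2]$ has $2N$ orthonormal rows and $A$ has $j\le N$ columns, then $\mathbb E\,v_{2j}([B_1A\ \ B_2A])\le N!\,(N+2)!/2$.*

*Proof.* Expose the columns $a$ of $A$ in turn. If the vectors obtained so far are dependent, the volume is zero. Otherwise let $\Pi$ project onto their orthogonal complement, of dimension $2\ell$. The next pair multiplies the squared volume by at most
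$$\|\Pi B_1a\|^2\|\Pi B_2a\|^2\le(a^\top Qa)^2/4,\qquad Q=B_1^\top\Pi B_1+B_2^\top\Pi B_2.$$
As $\operatorname{tr}Q=2\ell$ and $\|Q\|\le2$, the mean of this bound is at most $\ell(\ell+2)$. Multiply over $\ell$. $\square$

**Lemma 3.** *We have*
$$\frac{(n!)^2}{4n+2}\,\kappa\le Z\le\frac{n!\,(n+2)!}2\,\kappa,$$
*and the same holds for $Z',\kappa'$. If $\kappa'>0$, there is $g\in\mathrm{SL}_2(\mathbb R)$ with $p'(gg^\top)\le2\kappa'$ such that the gradient of $X\mapsto\log p'(gXg^\top)$ at $I$ is $\succeq(n-1)I$.*

*Proof.* We treat both cases together, letting $T$ denote the enlarged matrix in the second. In each case
$$f=\big(\det T_J(I_2\otimes A)\big)_J,\qquad p(X)=\sum_J\det\big(T_J(X\otimes I)T_J^\top\big),$$
where $J$ runs over the relevant sets of $2n$ rows. For $g\in\mathrm{SL}_2(\mathbb R)$, replacing $T$ by $T(g\otimes I)$ leaves $f$ unchanged and replaces $p(X)$ by $p(gXg^\top)$.

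*Upper bound.* Orthonormalize the rows of each full-rank $T_J(g\otimes I)$, apply Lemma 2, sum over $J$, and minimize over $g$.

*An integral formula.* For the lower bound assume $\kappa>0$. Let $\underline A$ be a standard complex Gaussian matrix. Since $f$ is homogeneous, $\mathbb E\|f(\underline A)\|^2$ is the squared norm of the top Hermite component of $f$, and so is at most $Z$.

Let $\omega\in\bigwedge^{2n}(\mathbb C^2\otimes\mathbb C^m)$ be the wedge of the columns of $I_2\otimes\underline A$. It is $\mathrm{SU}(2)$-invariant. By the dual Cauchy formula, the invariants form an irreducible $\mathrm U(m)$-module, with partition $(2^n)$ and dimension
$$\frac{\prod_{i=0}^{n-1}(m-i)(m-i+1)}{n!\,(n+1)!}$$
(Fulton & Harris, 1991, Lecture 6). The numerator equals $\mathbb E\det(\underline A^*\underline A)^2=\mathbb E\|\omega\|^2$. By Schur's lemma, $\mathbb E\,\omega\omega^*$ is $n!(n+1)!$ times the projection $\int_{\mathrm{SU}(2)}\bigwedge^{2n}(u\otimes I)\,du$. The Cauchy–Binet formula gives, for every $g\in\mathrm{SL}_2(\mathbb R)$,
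$$Z\ge n!\,(n+1)!\int_{\mathrm{SU}(2)}p(gug^\top)\,du.\tag{8}$$

*Balancing.* Choose $g_l$ with $p(g_lg_l^\top)\to\kappa$, and put $q_l(X)=p(g_lXg_l^\top)/p(g_lg_l^\top)$. Since $|q_l(X)|\le\|X\|^{2n}$, a subsequence converges to a polynomial $q$ with $q(I)=1$. The identity minimizes $q$ among positive definite matrices of determinant one. Moreover $q(X^\top)=q(X)$, and $q$ is homogeneous of degree $2n$. Hence $\nabla q(I)=nI$. Taking $l$ large proves the last claim of the lemma.

*Positivity.* For a unitary $w$, write
$$q\big(w\operatorname{diag}(x,y)w^*\big)=\sum_{j=0}^{2n}b_jx^jy^{2n-j}.$$
For positive semidefinite Hermitian $G_1,G_2$, the form $e_j(xG_1+yG_2)$ has nonnegative coefficients and is zero or real-rooted. Indeed, it is a coefficient of the real stable polynomial $\det(tI+xG_1+yG_2)$ (Borcea & Brändén, 2008). These properties survive multiplication by a nonnegative linear form and passage to limits. Thus $(b_j)$ is a probability distribution with a real-rooted generating polynomial. Its mean is $n$, because $\nabla q(I)=nI$.

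By Darroch (1964), an integer mean of such a distribution is a mode. So $b_n\ge b_{n\pm1}$ and $b_n\ge1/(2n+1)$. Newton's inequality $b_n^2\ge(1+1/n)^2b_{n-1}b_{n+1}$ shows that one of $b_{n\pm1}$ is at most $nb_n/(n+1)$. Therefore
$$b_n-\frac{b_{n-1}+b_{n+1}}2\ge\frac1{2(n+1)(2n+1)}.$$

A Haar element of $\mathrm{SU}(2)$ is distributed as $w\operatorname{diag}(e^{i\theta},e^{-i\theta})w^*$, where $w$ is Haar and $\theta$ is independent with density $(1-\cos2\theta)/\pi$ on $[0,\pi]$. So $\int q$ is the average of the left side over $w$. Letting $l\to\infty$ in (8) proves the lower bound. $\square$

By (7), $Z>0$ implies $Z'>0$. Hence $\kappa>0$ implies $\kappa'>0$.

### C. Proof of Theorem 1

We work with one pair and abbreviate its stability constant to $\alpha$.

**Padding.** Suppose $\operatorname{rank}V=N$. Then $v_j(H_z)$ is a polynomial in $\beta^2$ of degree at most $N$ with nonnegative coefficients. Its coefficient of $\beta^{2N}$ is $v_N(V)v_{j-N}(PU)$. So the two formulas for $\Delta_N$ in Definition 2 agree.

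If $\operatorname{rank}V<N$, we may therefore replace $U,V$ by $U\oplus0$ and $V\oplus\delta I_{N-\operatorname{rank}V}$ without changing $\Delta_N$, for any $\delta>0$. We append Gaussian rows to $A$ accordingly. For $N=n$, this leaves $\alpha$ almost surely unchanged by (2), since $VA$ spans the column space of $V$ before and after padding. For $N>n$, the padded constant decreases to $\alpha$ as $\delta\downarrow0$. In the estimates below we may thus assume $\operatorname{rank}V\ge N$.

**Lemma 4.** *If $\Delta_n=0$, then $\alpha=0$ almost surely. Otherwise $\mathbb P(\alpha/\Delta_n\notin[1/t,t])\le n^Ct^{-c}$ for all $t\ge1$.*

*Proof.* If $\kappa=0$, Lemma 3 shows that $M$ has a nonzero kernel. As $VA$ is almost surely injective, $\alpha=0$. If $\kappa>0$, then (7) gives
$$\alpha^2=\frac Z{Z'}\cdot\frac{\|f\|^2}Z\cdot\Big(\frac{\|f'\|^2}{Z'}\Big)^{-1}\cdot\frac{\gamma^\top K\gamma}{\|K\|}.$$
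By Lemma 3, the first factor is within a factor $n^C$ of $\Delta_n^2$. Each other factor lies in $[1/t,t]$ except with probability $n^Ct^{-1/10}$. For the middle two, use Theorem 2 and Markov's inequality. The last lies between the square of a standard Gaussian and $\|\gamma\|^2$. $\square$

To exploit a surplus, we first normalize the pair.

**Lemma 5.** *Suppose $\operatorname{rank}V\ge N$ and $\Delta_N>0$. There is $B=[B_1\ \ B_2]$ with*
$$\|B\|\le1,\qquad\|B\|_F^2\le2N,\qquad\big(\operatorname{tr}B_i^\top B_j\big)_{i,j}\succeq(N-2)I_2,\tag{9}$$
*such that $\alpha\ge\Delta_N\,\sigma_{2n}([B_1A\ \ B_2A])/\sqrt{2N}$ for every $A$. If $r=2N$, the rows of $B$ can be taken orthonormal.*

*Proof.* Take $g$ from Lemma 3 in dimension $N$. Put $\tilde T=T(g\otimes I)$, $G=\tilde T\tilde T^\top$ and $w=g^\top e_1$. Let $R=\nabla\log e_{2N-1}(G)$ and $B=R^{1/2}\tilde T$.

The matrix $R$ commutes with $G$, and $RG$ has eigenvalues in $[0,1]$ summing to $2N-1$. The gradient in Lemma 3 equals $ww^\top/\|w\|^2+(\operatorname{tr}B_i^\top B_j)_{i,j}$. These facts give (9). By Newton's inequalities,
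$$\|R\|\le\frac{e_{2N-2}(G)}{e_{2N-1}(G)}\le\frac{e_{2N-1}(G)}{e_{2N}(G)}=\frac{p'(gg^\top)}{\|w\|^2p(gg^\top)}\le\frac{2N}{\|w\|^2\Delta_N^2}.$$

In (2), write $(d,x_1)=(g\otimes I_n)\tilde x$. The right side becomes $\tilde T(I_2\otimes A)\tilde x$, and $\|d\|\le\|w\|\|\tilde x\|$. The bound on $\alpha$ follows. If $r=2N$, use $G^{-1}$ in place of $R$. It satisfies $G^{-1}\succeq R$ and $\|G^{-1}\|\le e_{2N-1}(G)/e_{2N}(G)$. $\square$

**Lemma 6.** *Let $s\ge8$, $N=n+s$ and $t>0$. Then $\mathbb P(\alpha<t\Delta_N)\le(r^Ct)^{s/3}$. If also $s\ge n$, then $\mathbb P(\alpha<t\Delta_N)\le(Ct)^{s/3}$.*

*Proof.* Assume $\Delta_N>0$. Then $N\le r$, so padding at most doubles $r$. Let $B$ satisfy (9). For $u>0$, put
$$L=[B_1A\ \ B_2A],\qquad D=\det(L^\top L+u^2I),\qquad\mathcal E=\{\sigma_{2n}(L)\le u\}.$$

*A bound in terms of $\mathbb ED$.* Let $x=(x_1,x_2)$ be an independent standard Gaussian vector in $\mathbb R^{2n}$, and let $\Sigma$ be the Gram matrix of $x_1,x_2$. Weight the law of $x$ by $e^{-\|Lx\|^2/2u^2}$. The result has mass $u^{2n}D^{-1/2}$ and, once normalized, is Gaussian with covariance $(I+L^\top L/u^2)^{-1}$. On $\mathcal E$ this covariance has an eigenvalue at least $1/2$. Therefore
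$$\mathbf 1_{\mathcal E}\,u^{2n}D^{-1/2}\le e^{Cs}\,\mathbb E_x\big[e^{-\|Lx\|^2/2u^2}\mathbf 1_{\|x\|^2\ge s}\big].\tag{10}$$

For fixed $x$, the vector $Lx$ is Gaussian with covariance $B(\Sigma\otimes I)B^\top$. Apply concavity of $\log(1+\cdot)$ in an eigenbasis of this matrix. By (9),
$$\begin{aligned}\log\det\big(I+u^{-2}B(\Sigma\otimes I)B^\top\big)&\ge\operatorname{tr}\big[B\big(\log(I+u^{-2}\Sigma)\otimes I\big)B^\top\big]\\&\ge(N-2)\log\det(I+u^{-2}\Sigma).\end{aligned}$$
When $\operatorname{tr}\Sigma=\|x\|^2\ge s$, it follows that
$$\mathbb E_Ae^{-\|Lx\|^2/2u^2}\le(u^2/s)^{s/2}\,u^{2(n-2)}(\det\Sigma)^{-(n-2)/2}.$$
The determinant of $\Sigma$ is a product of independent $\chi^2_n$ and $\chi^2_{n-1}$ variables, which gives $\mathbb E(\det\Sigma)^{-(n-2)/2}=1/(n-2)!$. Averaging (10) and applying Hölder's inequality,
$$\mathbb P(\mathcal E)^{3/2}\le\mathbb E[\mathbf 1_{\mathcal E}D^{-1/2}]\,(\mathbb ED)^{1/2}\le\Big(\frac{Cu}{\sqrt s}\Big)^s\frac{(\mathbb ED)^{1/2}}{u^4\,(n-2)!}.\tag{11}$$

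*The case $s\ge n$.* The variable $\|L\|_F$ is $\sqrt2$-Lipschitz in $A$ and has second moment at most $2Nn$. For $u^2\le N$, the AM–GM inequality and Gaussian concentration give
$$\mathbb ED\le\mathbb E\big(u^2+\|L\|_F^2/2n\big)^{2n}\le(CN)^{2n}.$$
Since $N\le2s$, $N^{n-2}/(n-2)!\le e^N$ and $s-4\ge s/2$, (11) yields $\mathbb P(\mathcal E)\le(Cu/\sqrt N)^{s/3}$. This bound is trivial for larger $u$. Lemma 5 gives the second claim.

*The general case.* Form $Z,Z'$ in dimension $N$, and let $Z_J,Z_J'$ be their values for the rows in $J$. Summing over $|J|=2N$,
$$\sum_JZ_J=Z,\qquad\sum_JZ'_J=(r-2N+1)Z'.$$
So some $J$ has $Z_J>0$ and $Z_J/Z_J'\ge Z/(rZ')$. By Lemma 3, keeping only these rows reduces $\Delta_N$ by a factor at most $r^C$. It cannot increase $\alpha$. Lemma 5 now supplies a matrix $B$ with $2N$ orthonormal rows.

Expand $D$ in principal minors of $L^\top L$. A minor omitting $j$ columns has at most $j$ unpaired columns. By Lemma 2 and independence, its mean is at most $N!(N+2)!(2N)^j$. For $u\le1/N$ this gives
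$$\mathbb ED\le N!\,(N+2)!\,(1+2Nu^2)^{2n}\le C\big((N+2)!\big)^2.$$
As $(N+2)!/(n-2)!\le(N+2)^{s+4}$, (11) yields $\mathbb P(\mathcal E)\le(CN^3u)^{s/3}$, which is again trivial for larger $u$. This proves the first claim. $\square$

For the upper bound in Theorem 1, apply Lemma 4 to a pair of least margin. For the lower bound with $s\ge8$, apply Lemma 6 and a union bound over the $|\mathcal T|^2$ pairs. For $s<8$, append $s$ Gaussian columns to $A$, which cannot increase $\alpha$, and use Lemma 4 in dimension $n+s$ with the same union bound. $\square$

### D. Proof of Proposition 2

Padding preserves the hypotheses and at most doubles $m$, so assume $\operatorname{rank}V\ge n$. Put $\Lambda=4m^3/a$. We first show that restricting the infimum defining $\kappa$ to $|\mu|\le\Lambda\beta$ increases it by a factor at most two.

Fix $\mu\ne0$. Let $\beta=|\mu|/\Lambda$, $W=U+\mu V$ and $Y=\beta V=\pm(W-U)/\Lambda$. Write $v_{2n}([W\ \ Y])=\sum_jb_j$, where $b_j$ sums the squared volumes of the sets of $2n$ columns with exactly $j$ taken from $W$.

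Consider such a set with nonzero volume and $j<n$. Let $\Pi$ project orthogonally to its $j$ columns from $W$. Let $w$ be a column of $W$ maximizing $\|\Pi w\|$. By (4), $\|\Pi w\|\ge a/\sqrt m$. Every column $y$ of $Y$ therefore satisfies
$$\|\Pi y\|\le\frac{\|\Pi w\|+1}\Lambda\le\frac{2\sqrt m}{a\Lambda}\|\Pi w\|.$$

Write $\Pi w=\sum_it_i\Pi y_i+w^\perp$, where the $y_i$ are the chosen columns of $Y$ and $w^\perp$ is orthogonal to all $\Pi y_i$. Exchanging $y_i$ for $w$ multiplies the volume by at least $\max\{|t_i|,\|w^\perp\|/\|\Pi y_i\|\}$. By the triangle inequality, some exchange multiplies it by at least $a\Lambda/(2\sqrt m(2n+1))$.

Each new set arises from at most $nm$ old ones, and $2n\le m$. Our choice of $\Lambda$ thus gives $b_{j+1}\ge2b_j$ for $j<n$. Hence the terms with $j\ge n$ carry at least half of the sum. After division by $\beta^{2n}$ they are proportional to $\beta^{2(n-j)}$, so they do not decrease when $\beta$ decreases. This proves the restriction.

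Now let $|\mu|\le\Lambda\beta$. Then $[U\ \ \beta V]$ is $H_z$ times a matrix of norm at most $1+\Lambda$. Consequently
$$v_{2n}(H_z)\ge(1+\Lambda)^{-4n}v_{2n}([U\ \ \beta V]),\qquad\sigma_{2n}(H_z)\ge\frac a{1+\Lambda}.$$
Since $\operatorname{rank}V\ge n$ and $\operatorname{rank}U\ge2n$, some $n$ columns of $V$ and $n$ columns of $U$ are jointly independent. The first inequality therefore gives $\kappa>0$.

Finally, expanding the elementary symmetric functions shows that
$$j\,v_j(X)\ge v_{j-1}(X)\sum_{i\ge j}\sigma_i(X)^2.\tag{12}$$
With the second inequality this gives $2\kappa\ge\kappa'a^2/(2n(1+\Lambda)^2)$. So $\Delta_n\ge a/(2+2\Lambda)\ge ca^2/m^3$. $\square$

### E. Proof of Theorem 3

(i) Assume $\tau_{2N}>0$ and fix a pair. Pad it in dimension $N$, which cannot decrease $\tau_{2N}$. The values $\sigma_{2N}(T_z)$ are bounded away from zero, so Proposition 2, after rescaling, gives $\kappa>0$.

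For a real orthogonal projection $\Pi$ we have $\|(I-\Pi)H_z\|_F=\|(I-\Pi)T_z\|_F$. The singular value tails of $H_z$ therefore dominate those of $T_z$, and (12) gives $\Delta_N^2\ge\tau_{2N}^2/2$.

Any two $k$-sparse vectors are supported in a common set of $n'=\min\{2k,n\}$ coordinates. Apply the second claim of Lemma 6 to these columns of $A$, with $s=N-n'\ge\max\{n',8,N/2\}$. There are at most $e^{2h}$ choices of pair and coordinate set. Taking $t=e^{-C(1+h/N)}$ makes the total failure probability at most $e^{-N}$.

(ii) Fix a pair and $z=\mu+i\beta$, and let $j=\lfloor k/4\rfloor$. Take disjoint blocks $A',A''$ of $2j$ columns of $A$. For a unit vector $y\in\mathbb R^{2j}$, put $d=(y,0)$ and $x_1=(\mu y,\beta y)$ on these blocks. Both $x_1$ and $x_2=x_1-d$ are $k$-sparse, and (2) equals $Gy$, where
$$G=(U+\mu V)A'+\beta VA''.$$

Let $\Pi$ project onto the span of the real and imaginary parts of the first $j-1$ left singular vectors of $T_z$. Its rank is less than $2j$, so we can choose $y$ as a function of $\Pi G$ with $\Pi Gy=0$.

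The columns of $G$ are independent and identically distributed centered Gaussians. Hence $G=S\Pi G+G'$ for a fixed matrix $S$, where $G'$ is independent of $\Pi G$. The columns of $G'$ are independent and centered, with second moment at most $\|(I-\Pi)T_z\|_F^2$. Therefore
$$\mathbb E\,\alpha_k^2\le\mathbb E\|G'y\|^2\le\sum_{i\ge j}\sigma_i(T_z)^2.$$
Minimizing over $z$ and the pair completes the proof. $\square$
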